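# Long Corrector Steps in Multi-Step Algorithms for Solving EPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal-like method for equilibrium problems that makes $k\ge2$ predictor steps of constant size $\lambda$ and one corrector step of constant size $\rho$, and we ask how large $\rho$ may be. The bifunction is assumed to satisfy a strengthened Lipschitz-type condition with constant $L$, which holds for every monotone $L$-Lipschitz mixed variational inequality. Put $\lambda L=\tan\theta$. If $(k+2)\theta\le\pi/2$, the Mann and Halpern versions converge, under otherwise standard hypotheses, for $\rho L<2\cos^k\theta\,\sin k\theta\cdot(6k)^{-(\lambda L)^2/8}$. For the unrelaxed iteration this is sharp up to the last factor, which is $1-O(k^{-2}\log k)$. For unconstrained monotone equations we remove that factor and show that the supremum of admissible corrector steps, over all predictor stepsizes, is exactly $2\cos^{k+1}\big(\frac{\pi}{2k+2}\big)/L$. For pseudomonotone variational inequalities with $(1+\lambda L)^k\le3/2$, we obtain the different threshold $2(1-(1+\lambda L)^{-k})/L$.

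**Keywords:** equilibrium problem, multi-step method, extragradient method, sharp stepsize.

**AMS Subject Classification:** 65J15; 47H05; 47J25; 47J20.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solutions form the set $EP(f,C)$. A basic instance is the mixed variational inequality, in which

$$f(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\tag{1.2}$$

for an $L$-Lipschitz operator $A:C\to\mathcal H$ and a convex lower semicontinuous function $\varphi:C\to\mathbb R$.

The extragradient method [5, 11] makes one predictor step and one corrector step, of a common size below $1/L$. Zykina and Melen'chuk [12] inserted a second predictor step, with all three stepsizes below $1/(\sqrt3L)$. Their scheme was carried over to EPs in [6]. Anh and Hieu [1] combined it with Mann and Halpern iterations in the form

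$$y_n=prox_{\lambda_nf(x_n,\cdot)}(x_n),\quad z_n=prox_{\rho_nf(y_n,\cdot)}(y_n),\quad t_n=prox_{\rho_nf(z_n,\cdot)}(x_n).\tag{1.3}$$

For (1.2), their conditions require $\lambda_n\le\rho_n<1/(3L)$.

In (1.3) the predictor advances by two steps, while the corrector has the size of only one. This suggests a question: *how long a corrector step do the additional predictor steps permit?* We untie the two stepsizes, allow any number $k$ of predictor steps, and consider

$$z_{n,0}=x_n,\qquad z_{n,j}=prox_{\lambda f(z_{n,j-1},\cdot)}(z_{n,j-1})\ \ (1\le j\le k),\qquad t_n=prox_{\rho f(z_{n,k},\cdot)}(x_n).\tag{1.4}$$

The answer is expressed through

$$h=\lambda L=\tan\theta,\qquad\sigma_k(\theta)=2\cos^k\theta\,\sin k\theta,\qquad 0<\theta<\pi/2 .$$

For solvable problems and $k\ge2$, we prove the following.

1. If $(k+2)\theta\le\pi/2$ and $\rho L<(6k)^{-h^2/8}\sigma_k(\theta)$, the Mann and Halpern versions of (1.4) converge under Conditions (A1)–(A5) below (Theorems 1 and 2). These conditions cover (1.2) with $A$ monotone, but they do not cover every Lipschitz-type bifunction.
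2. For unconstrained monotone equations and $(k+1)\theta\le\pi/2$, the iteration $x_{n+1}=t_n$ converges on every problem if and only if $\rho L<\sigma_k(\theta)$. The best threshold over all predictor stepsizes is $2\cos^{k+1}\frac{\pi}{2k+2}$ (Theorem 3). It equals $1.299\ldots$, $1.457\ldots$, $1.556\ldots$ for $k=2,3,4$.
3. Under (A1)–(A5), constraints included, the best threshold for $\rho L$ in this iteration is $2-\frac{\pi^2}{4k}+O(k^{-2}\log k)$ (Corollary 1).
4. For pseudomonotone operators satisfying (A5), the threshold is $2(1-(1+h)^{-k})$ when $(1+h)^k\le3/2$. For every $h$, a larger corrector step can produce divergence (Theorem 4).

The closest work we know for arbitrary $k$ is by Fan, Li and Chen [3], who treat unconstrained equations under a weak Minty condition. Their predictor estimate uses Lipschitz continuity alone. For $kh\le1$ it corresponds to $\rho L<2(1-(1+h)^{-k})$, which stays below $2(1-1/e)$. The constant in item 4 is therefore theirs; we prove that it survives constraints in the stated range and cannot be improved for pseudomonotone operators.

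The idea of bounding a corrector step by an inner product, used in Section 5, comes from projection and contraction methods [4, 9]. Methods whose inner iterations approximate a resolvent, such as [7], differ from (1.4), and our upper bounds do not apply to them.

Our main tool is Lemma 8. It extends the tight bound $\varphi(z_k)-\varphi(x^*)\le\|z_0-x^*\|^2/(4k\lambda)$ of Taylor, Hendrickx and Glineur [10] for the proximal point method. The weights in its proof are a trigonometric deformation of theirs.

Section 2 collects the assumptions and auxiliary facts. Sections 3 and 4 treat the Mann and Halpern algorithms. Sections 5 and 6 establish the sharp thresholds for monotone and pseudomonotone operators.

## 2 Preliminaries

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. Put

$$D(x,y,u)=f(x,u)-f(x,y)-f(y,u).$$

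We use the following conditions, where $L>0$.

(A1) $f$ is pseudomonotone and $f(x,x)=0$ for $x\in C$;

(A2) $D(x,y,u)\le L\|y-u\|\,\|x-y-s(y-u)\|$ for all $x,y,u\in C$ and $s\ge0$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

(A4) $EP(f,C)\neq\emptyset$;

(A5) either $f$ is monotone, or each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

We write (A2°) for (A2) restricted to $s=0$. It implies the Lipschitz-type condition of [1] with $c_1=c_2=L/2$.

**Lemma 1.** *The bifunction (1.2) satisfies (A2°) and (A3). If $A$ is monotone, it also satisfies (A1), (A2) and (A5).*

*Proof.* Condition (A3) is clear. Let $d=x-y$, $w=y-u$ and $e=Ax-Ay$. Then $D(x,y,u)=-\langle e,w\rangle$, which gives (A2°).

Suppose that $A$ is monotone. Then so is $f$, and only (A2) remains. If $\langle d,w\rangle\le0$, it follows from $\|d\|\le\|d-sw\|$. Otherwise $w=ad+w'$ with $a>0$ and $w'\perp d$. Since $\langle e,d\rangle\ge0$,

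$$-\langle e,w\rangle\le L\|d\|\|w'\|=L\sqrt{\|d\|^2\|w\|^2-\langle d,w\rangle^2}=L\|w\|\min_{s\in\mathbb R}\|d-sw\|.\qquad\square$$

The test problems of [1] have $f(x,y)=\langle Px+Qy+v,y-x\rangle$, with $Q$ symmetric and both $Q$ and $P-Q$ positive semidefinite. Lemma 1 applies to them with $Ax=(P-Q)x+v$ and $\varphi(y)=\langle Qy,y\rangle$.

**Lemma 2.** *Under (A1), (A2°) and (A3), $EP(f,C)=\{p\in C:f(y,p)\le0\ \forall y\in C\}$. In particular, this set is closed and convex.*

*Proof.* One inclusion follows from (A1). For the other we use Minty's argument. Let $p$ belong to the set on the right, and put $p_r=p+r(y-p)$ for $y\in C$ and $0<r<1$. Convexity gives $0\le rf(p_r,y)+(1-r)f(p_r,p)$, so $f(p_r,y)\ge0$. Hence $f(p,y)\ge-D(p_r,p,y)\ge-Lr\|y-p\|^2$. Now let $r\to0$. $\square$

For a convex lower semicontinuous $g:C\to\mathbb R$, the point $prox_{\lambda g}(x)$ is the minimizer of $\lambda g(y)+\frac12\|y-x\|^2$ over $y\in C$. The next three facts are known.

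**Lemma 3** [2, Proposition 12.26]. *If $z=prox_{\lambda g}(x)$, then $\lambda(g(y)-g(z))\ge\langle x-z,y-z\rangle$ for all $y\in C$.*

**Lemma 4** [2, Theorem 5.5]. *Let $S\subset\mathcal H$ be nonempty. If $\|x_n-p\|$ is nonincreasing for each $p\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 5** [8]. *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_ne_n$. Suppose that $\limsup_l e_{n_l}\le0$ for every subsequence with $\liminf_l(a_{n_l+1}-a_{n_l})\ge0$. Then $a_n\to0$.*

## 3 Mann $k$-step proximal-like algorithm

We first combine the $k$-step proximal-like scheme (1.4), abbreviated $k$-MPA, with Mann's iteration.

**Algorithm 1 [Mann $k$-MPA].**

**Initialization.** Take $x_0\in C$, $k\ge2$, $\lambda>0$, $\rho>0$ and $\alpha_n\in[0,1)$.

**Step 1.** Obtain $t_n$ from $x_n$ by (1.4).

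**Step 2.** Put $x_{n+1}=\alpha_nx_n+(1-\alpha_n)t_n$, increase $n$ by one and repeat Step 1.

The stepsizes are subject to

(B1) $(k+2)\theta\le\pi/2$;

(B2) $\rho L<(6k)^{-h^2/8}\,\sigma_k(\theta)$.

We begin with a single predictor step.

**Lemma 6.** *Assume (A1)–(A3). Let $x,u\in C$, $z=prox_{\lambda f(x,\cdot)}(x)$ and $G=-\lambda f(\cdot,u)$. If $0\le m\le1$ and $0<Y\le(1+m)/2$, then*

$$G(z)+\Big(1-\frac{(1+m)^2+h^2}{4Y}\Big)\|z-u\|^2\le mG(x)+(Y-m)\|x-u\|^2.$$

*Proof.* Put $d=x-z$, $w=z-u$ and $a=x-u$. Lemma 3 with $y=u$ and with $y=x$ bounds $\lambda(f(x,z)-f(x,u))$ from above by $\langle d,w\rangle$ and by $G(x)-\|d\|^2$, respectively. Combining these bounds with weights $1-m$ and $m$ gives

$$G(z)\le mG(x)+(1-m)\langle d,w\rangle-m\|d\|^2+\lambda D(x,z,u).\tag{3.1}$$

This inequality does not use (A2). Since $d=a-w$,

$$(1-m)\langle d,w\rangle-m\|d\|^2=(1+m)\langle a,w\rangle-m\|a\|^2-\|w\|^2 .$$

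Next, (A2) with $s=\frac{1+m}{2Y}-1\ge0$ and Young's inequality yield

$$\lambda D(x,z,u)\le h\|w\|\Big\|a-\frac{1+m}{2Y}w\Big\|\le Y\|a\|^2-(1+m)\langle a,w\rangle+\frac{(1+m)^2+h^2}{4Y}\|w\|^2.$$

Substitution in (3.1) proves the lemma. $\square$

The following lemma supplies parameters for which these estimates telescope.

**Lemma 7.** *Let $k\ge2$ and assume (B1). There exist $b_1,\dots,b_k\in[0,\frac12)$ with $b_k=0$, and $m_2,\dots,m_k\in(0,1]$, such that*

(i) $Y_1:=\dfrac{1+h^2}{4(1-b_1)}<\dfrac12$;

(ii) $m_j(1+2b_{j-1})\le1$ *and* $(1+m_j)^2+h^2\le4m_j(1+b_{j-1})(1-b_j)$ *for* $2\le j\le k$;

(iii) $Y_1m_2\cdots m_k\le\dfrac{h\,(6k)^{h^2/8}}{2\sigma_k(\theta)}$.

*Proof.* Define $\psi\in(0,\pi/2)$ by $\sin\psi=\tan(\theta/2)$, so that $\psi\ge\theta/2$. Put $q=\sec\theta$, $\gamma=\cos(\theta/2)$, $c=\sec\psi$, $\tau=\tan\psi$ and $S_l=\sin l\psi$. Then

$$c^2=\frac{1+q}2=q\gamma^2,\qquad h=2c\tau=2c^2S_1,\qquad1\pm\tau\cot l\psi=\frac{cS_{l\pm1}}{S_l}.\tag{3.2}$$

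With $N=2k+4\ge8$, Condition (B1) gives $\cos\theta\ge1-\pi^2/(2N^2)\ge(1-1/N)^2$. Therefore

$$\psi\le\tau=\frac{\sin(\theta/2)}{\sqrt{\cos\theta}}\le\frac{\pi}{2(2k+3)}.\tag{3.3}$$

For $1\le j\le k$, set

$$\xi_j=\tau\cot j\psi,\qquad\eta_j=\tau\cot(2k-j)\psi,\qquad b_j=(\xi_j-\eta_j)/2 .$$

(i) By (3.3),

$$\eta_1\ge\tau\tan4\psi=\frac{4\tau^2(1-\tau^2)}{1-6\tau^2+\tau^4}>4\tau^2(1+\tau^2)=h^2 .$$

Thus $h^2<\eta_j\le\xi_j\le\xi_1=1$. It follows that $b_j\in[0,\frac12)$ and $Y_1=\frac{1+h^2}{2(1+\eta_1)}<\frac12$. Clearly $b_k=0$.

(ii) Fix $j\ge2$ and write $\xi=\xi_{j-1}$, $\eta=\eta_{j-1}$, $\beta=\xi-\eta=2b_{j-1}$. By (3.2), we have $1-\xi_j=c^2/(1+\xi)$, $1+\eta_j=c^2/(1-\eta)$ and

$$\nu_j:=\frac{1-\eta}{1+\xi}=\frac{S_{j-1}S_{2k-j}}{S_jS_{2k-j+1}}\in(0,1).$$

Consequently,

$$K:=4(1+b_{j-1})(1-b_j)=\frac{c^2(2+\beta)^2}{1+\beta-\xi\eta}=\frac{c^2(1+\nu_j)^2}{\nu_j}.$$

Choose

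$$m_j=\min\{q\nu_j^{\gamma},\ 1/(1+\beta)\}.$$

The first inequality in (ii) is immediate. The second says that $\Phi(m_j)\le K$, where $\Phi(m)=m+2+q^2/m$. We check it for both numbers in the minimum.

Write $\nu_j=e^{-2r}$ with $r>0$. From $\sinh\gamma r\le\gamma\sinh r$ and (3.2),

$$\Phi(q\nu_j^\gamma)=4c^2+4q\sinh^2\gamma r\le4c^2\cosh^2r=K.$$

For the other number, $0\le\beta\le1$ gives

$$\frac{1+\beta}{(2+\beta)^2}\,\Phi\Big(\frac1{1+\beta}\Big)=1+c^2\tau^2\Big(1+\frac{\beta}{2+\beta}\Big)^2\le c^2+\tau^4+2c^2\tau^2\beta .$$

On the other hand, $\eta\ge4\tau^2$ and $\xi=\beta+\eta$ give

$$\frac{1+\beta}{(2+\beta)^2}\,K\ge c^2\Big(1+\frac{\xi\eta}2\Big)\ge c^2+8c^2\tau^4+2c^2\tau^2\beta .$$

This proves (ii).

(iii) The product $\nu=\nu_2\cdots\nu_k$ equals $S_1/S_{2k-1}\ge1/(2k-1)$. Also $Y_1=q^2S_{2k-1}/(2cS_{2k})$. Hence

$$Y_1m_2\cdots m_k\le Y_1q^{k-1}\nu^\gamma=\frac{hq^k}{4S_{2k}}\cdot\frac q{c^3}\cdot\nu^{\gamma-1}.$$

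Since $k\theta\le2k\psi\le\pi/2$, we have $S_{2k}\ge\sin k\theta$. Since $c^2\ge\sqrt q$, we have $q/c^3\le q^{1/4}\le e^{h^2/8}$. Finally, $1-\gamma\le h^2/8$ and $e(2k-1)<6k$. Together these prove (iii). $\square$

We can now estimate the whole predictor.

**Lemma 8.** *Assume (A1)–(A3) and (B1), with $k\ge 2$. Let $z_0\in C$ and $z_j=prox_{\lambda f(z_{j-1},\cdot)}(z_{j-1})$ for $1\le j\le k$. Then*

$$-f(z_k,u)\le\frac{(6k)^{h^2/8}\,L}{4\cos^k\theta\,\sin k\theta}\,\|z_0-u\|^2,\quad\forall u\in C.\tag{3.4}$$

*If (B2) also holds, there is $\varepsilon>0$, independent of $z_0$ and $u$, such that*

$$-2\rho f(z_k,u)\le(1-\varepsilon)\|z_0-u\|^2-\varepsilon\|z_1-u\|^2.\tag{3.5}$$

*Proof.* Put $G_j=-\lambda f(z_j,u)$ and $R_j=\|z_j-u\|$. For $j\ge2$, apply Lemma 6 with $m=m_j$ and $Y=m_j(1+b_{j-1})$. By Lemma 7 (ii), this choice is allowed and gives

$$G_j+b_jR_j^2\le m_j(G_{j-1}+b_{j-1}R_{j-1}^2).$$

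For $j=1$, apply Lemma 6 with $m=0$ and any $Y\in[Y_1,\frac12]$. Chaining the inequalities and using $b_k=0$, we obtain

$$G_k\le m_2\cdots m_k\Big(YR_0^2-(1-b_1)\Big(1-\frac{Y_1}Y\Big)R_1^2\Big).$$

The choice $Y=Y_1$ and Lemma 7 (iii) give (3.4). Under (B2) we have $2\rho Y_1m_2\cdots m_k<\lambda$, so a value of $Y$ slightly above $Y_1$ gives (3.5). $\square$

For fixed $k$ and $\lambda$, the constant in (3.4) tends to $1/(4k\lambda)$ as $L\to0$. This is the constant of [10].

**Lemma 9.** *Assume (A1), (A2°), (A3), (A5) and (3.5). For the points in (1.4), put $T_n=\varepsilon(\|x_n-t_n\|^2+\|z_{n,1}-t_n\|^2)$.*

(i) *For all $y\in C$, $\ \|t_n-y\|^2-2\rho f(z_{n,k},y)\le\|x_n-y\|^2-T_n$.*

(ii) *For all $x^*\in EP(f,C)$, $\ \|t_n-x^*\|^2\le\|x_n-x^*\|^2-T_n$.*

(iii) *If $x_{n_l}\rightharpoonup p$ and $T_{n_l}\to0$, then $p\in EP(f,C)$.*

*Proof.* Lemma 3, applied to $t_n$, gives

$$\|t_n-y\|^2-2\rho f(z_{n,k},y)\le\|x_n-y\|^2-\|x_n-t_n\|^2-2\rho f(z_{n,k},t_n).$$

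Now (3.5) with $u=t_n$ yields (i). Part (ii) follows because $f(z_{n,k},x^*)\le0$.

In (iii), $x_{n_l}-z_{n_l,1}\to0$, so $z_{n_l,1}\rightharpoonup p\in C$. From (3.1) with $m=0$ and (A2°),

$$\lambda f(z_{n,1},y)\ge-(1+h)\|x_n-z_{n,1}\|\,\|z_{n,1}-y\|.$$

Hence $\liminf_l f(z_{n_l,1},y)\ge0$ for every $y\in C$. Under the second alternative in (A5), this gives $f(p,y)\ge0$. If $f$ is monotone, (A3) gives $f(y,p)\le\liminf_l f(y,z_{n_l,1})\le0$, and Lemma 2 applies. $\square$

**Theorem 1 [Weak convergence].** *Assume (A1)–(A5), (B1), (B2) and $\limsup\alpha_n<1$. Then the iterates $x_n$ of Algorithm 1 converge weakly to a point of $EP(f,C)$.*

*Proof.* Let $x^*\in EP(f,C)$. Lemmas 8 and 9 (ii) and the convexity of the squared norm give

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\alpha_n)T_n.$$

Thus $\|x_n-x^*\|$ is nonincreasing and $T_n\to0$. Lemmas 9 (iii) and 4 finish the proof. $\square$

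*Remark 1.* Suppose in addition that $f$ is monotone and $\alpha_n\equiv0$. Summing Lemma 9 (i) gives

$$f\Big(y,\frac1N\sum_{n<N}z_{n,k}\Big)\le\frac{\|x_0-y\|^2}{2\rho N},\quad\forall y\in C.$$

A longer corrector step therefore improves this estimate proportionally.

## 4 Halpern $k$-step proximal-like algorithm

Anchoring at $x_0$ gives strong convergence with the same stepsizes.

**Algorithm 2 [Halpern $k$-MPA].**

**Initialization.** Take $x_0\in C$, $k\ge2$, $\lambda>0$, $\rho>0$ and $\alpha_n\in(0,1)$.

**Step 1.** Obtain $t_n$ from $x_n$ by (1.4).

**Step 2.** Put $x_{n+1}=\alpha_nx_0+(1-\alpha_n)t_n$, increase $n$ by one and repeat Step 1.

Here we also require

(B3) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 2 [Strong convergence].** *Assume (A1)–(A5) and (B1)–(B3). Then the iterates $x_n$ of Algorithm 2 converge in norm to the projection $x^\dagger$ of $x_0$ onto $EP(f,C)$.*

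*Proof.* By Lemma 9 (ii) and induction, $\|t_n-x^\dagger\|\le\|x_n-x^\dagger\|\le\|x_0-x^\dagger\|$. Put $a_n=\|x_n-x^\dagger\|^2$ and $e_n=2\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ yields

$$a_{n+1}\le(1-\alpha_n)(a_n-T_n)+\alpha_ne_n .$$

Consider a subsequence with $\liminf_l(a_{n_l+1}-a_{n_l})\ge0$. Since $\{e_n\}$ is bounded and $\alpha_n\to0$, we get $T_{n_l}\to0$, and then $x_{n_l+1}-x_{n_l}\to0$.

By Lemma 9 (iii), each weak cluster point $p$ of $\{x_{n_l+1}\}$ lies in $EP(f,C)$, so $\langle x_0-x^\dagger,p-x^\dagger\rangle\le0$. Hence $\limsup_le_{n_l}\le0$, and Lemma 5 gives $a_n\to0$. $\square$

*Remark 2.* For $k=2$, which uses three proximal steps as in (1.3), better parameters can be given directly. Take $h=\frac12$, $b_1=\frac{17}{48}$, $b_2=0$ and $m_2=\frac5{12}$. Parts (i) and (ii) of Lemma 7 hold, with $Y_1=\frac{15}{31}$. The proof of Lemma 8 then gives (3.5) whenever $2\rho Y_1m_2<\lambda$. So Theorems 1 and 2 remain true with (B1) and (B2) replaced by

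$$k=2,\qquad\lambda=\frac1{2L},\qquad\rho<\frac{31}{25L}.$$

## 5 Sharp stepsizes for monotone problems

For the sharpness results we use the iteration without relaxation, and we let the predictor stepsizes differ from one another.

**Algorithm 3 [Unrelaxed $k$-MPA].**

**Initialization.** Take $x_0\in C$ and positive numbers $\lambda_1,\dots,\lambda_k,\rho$.

**Iterative step.** Perform (1.4) with $\lambda_j$ in the $j$-th predictor step, and put $x_{n+1}=t_n$.

A *monotone equation* is problem (1.2) with $C=\mathcal H$, $\varphi=0$ and a monotone $L$-Lipschitz operator $A$ that has a zero. For such problems the extra factor in (B2) can be removed.

**Lemma 10.** *Let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, $k\ge2$ and $(k+1)\theta\le\pi/2$. If $z_j=z_{j-1}-\lambda Az_{j-1}$ for $1\le j\le k$, then*

$$\langle Az_k,z_0-z_k\rangle\ge\frac{\sigma_k(\theta)}{2L}\|Az_k\|^2 .$$

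*Proof.* Put $v_l=Az_l$. We may assume $v_k\ne0$, and then every $v_l$ is nonzero. Let $\omega_l\in[0,\pi]$ be the angle between $v_{l-1}$ and $v_l$. Define $a_l\in\mathbb C$ by

$$1-ha_l=\frac{\|v_l\|}{\|v_{l-1}\|}e^{-i\omega_l}.$$

The hypotheses on $A$ give $\|v_{l-1}-v_l\|\le h\|v_{l-1}\|$ and $\langle v_{l-1}-v_l,v_{l-1}\rangle\ge0$. Thus $a_l$ lies in the quarter disc $|a|\le1$, $\operatorname{Re}a\ge0$, $\operatorname{Im}a\ge0$. Since $\theta\le\pi/6$, on this set

$$0\le\omega(a):=-\arg(1-ha)\le\arcsin h\le2\theta .$$

Fix $1\le j\le k$, let $l$ range over $k-j<l\le k$, and put

$$\Omega=\sum_l\omega(a_l)\le\pi,\qquad F=\operatorname{Re}\prod_l(1-ha_l)^{-1}.$$

The triangle inequality for angles gives

$$\langle v_k,v_{k-j}\rangle\ge\|v_k\|\|v_{k-j}\|\cos\Omega=F\|v_k\|^2.$$

We claim that, as the $a_l$ range over the quarter disc, $F$ is smallest when they all equal $i$.

The derivative of $F$ with respect to $\operatorname{Im}a_l$ is a positive multiple of $-\sin(\omega(a_l)+\Omega)$. It is nonpositive because $2(k+1)\theta\le\pi$. We may therefore assume $a_l=e^{i\phi_l}$ with $\phi_l\in[0,\pi/2]$. On this arc,

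$$\frac{d}{d\phi}\omega(e^{i\phi})=-\frac12+\frac{1-h^2}{2(1-2h\cos\phi+h^2)}\ge-\sin^2\theta\ge-\frac1{k+1}.$$

Since $\omega(i)=\theta\le\frac{\pi}{2k+2}$, we get $\omega(e^{i\phi})\le(\pi-\phi)/(k+1)$.

Now replace each $\phi_l$ by $\max\{\phi_l,s\}$ and increase $s$ from $0$ to $\pi/2$. For a coordinate that is moving, $\partial F/\partial\phi_l$ is a positive multiple of $-\sin(s+\omega(a_l)+\Omega)$. All coordinates are at least $s$, so

$$0\le s+\omega(a_l)+\Omega\le s+\frac{j+1}{k+1}(\pi-s)\le\pi .$$

Thus $F$ does not increase along this path, which proves the claim.

Finally, $z_0-z_k=\lambda\sum_{j=1}^kv_{k-j}$ and

$$\lambda\sum_{j=1}^k\operatorname{Re}(1-ih)^{-j}=\frac1L\operatorname{Im}(1-ih)^{-k}=\frac{\sigma_k(\theta)}{2L}.\qquad\square$$

Call the stepsizes *admissible* for a class of problems if Algorithm 3 converges weakly to a solution for every problem of the class, in every Hilbert space and from every starting point.

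**Theorem 3.** *Let $k\ge2$ and consider the class of monotone equations.*

(i) *If $\lambda_1=\dots=\lambda_k=\lambda$ and $(k+1)\theta\le\pi/2$, the stepsizes are admissible if and only if $\rho L<2\cos^k\theta\,\sin k\theta$.*

(ii) *A corrector stepsize $\rho$ is admissible for some choice of $\lambda_1,\dots,\lambda_k$ if and only if*

$$\rho L<2\cos^{k+1}\frac{\pi}{2k+2}.$$

*In that case one may take $\lambda_j=\frac1L\tan\frac{\pi}{2k+2}$ for all $j$.*

*Proof.* *Sufficiency.* In (i), let $Ax^*=0$ and $v=Az_{n,k}$. Then $x_{n+1}=x_n-\rho v$ and $\langle v,z_{n,k}-x^*\rangle\ge0$. By Lemma 10,

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\rho\Big(\frac{\sigma_k(\theta)}L-\rho\Big)\|v\|^2 .$$

Since $\|v\|\ge(1-h)^k\|Ax_n\|$, it follows that $Ax_n\to0$. By monotonicity, each weak cluster point $p$ satisfies $\langle Ay,p-y\rangle\le0$ for all $y$. Lemmas 2 and 4 give weak convergence to a solution. The choice $\theta=\pi/(2k+2)$ proves sufficiency in (ii).

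*Necessity.* Regard $\mathbb C$ as the Euclidean plane and take $Az=irz$ with $0<r\le L$. Its only zero is $0$. Put

$$\theta_j=\arctan(r\lambda_j),\qquad\Theta=\sum_{j=1}^k\theta_j,\qquad\zeta=\prod_{j=1}^k(1-ir\lambda_j).$$

Then $x_{n+1}=(1-i\rho r\zeta)x_n$ and $|1-i\rho r\zeta|^2=1-2\rho r|\zeta|\sin\Theta+\rho^2r^2|\zeta|^2$. Convergence to $0$ from $x_0\ne0$ therefore requires

$$\rho r<2\sin\Theta\prod_{j=1}^k\cos\theta_j.\tag{5.1}$$

Taking $r=L$ proves necessity in (i).

For (ii), suppose first that $\Theta\ge\pi$ at $r=L$. Then $\Theta=\pi$ for some $r\le L$, and (5.1) fails. Otherwise take $r=L$ and put $\theta_0=\pi/2-\Theta\in(-\pi/2,\pi/2)$. The right side of (5.1) is $2\prod_{j=0}^k\cos\theta_j$, and these $k+1$ angles sum to $\pi/2$. By concavity of $\log\cos$, it is at most $2\cos^{k+1}\frac\pi{2k+2}$. $\square$

**Corollary 1.** *For $k\ge2$, let $\rho_k^*$ be the supremum of $\rho L$ over all stepsizes admissible for the class (A1)–(A5). Then, with $\vartheta=\pi/(2k+4)$,*

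$$(6k)^{-(\tan^2\vartheta)/8}\;2\cos^k\vartheta\,\cos2\vartheta\ \le\ \rho_k^*\ \le\ 2\cos^{k+1}\frac\pi{2k+2}.$$

*In particular,*

$$\rho_k^*=2-\frac{\pi^2}{4k}+O\Big(\frac{\log k}{k^2}\Big).$$

*Moreover, $31/25\le\rho_2^*\le3\sqrt3/4$.*

*Proof.* The lower bounds follow from Theorem 1 and Remark 2 with $\alpha_n\equiv0$. The upper bound follows from Lemma 1 and Theorem 3 (ii). Taylor expansion of the two bounds gives the asymptotic formula. $\square$

## 6 Sharp stepsizes for pseudomonotone problems

An operator that is only pseudomonotone yields (A2°), but not necessarily (A2). This changes the threshold.

**Theorem 4.** *Let $k\ge2$ and $M=(1+h)^k$.*

(i) *Theorems 1 and 2 remain true if (A2) is replaced by (A2°), and (B1) and (B2) are replaced by $M\le3/2$ and $\rho L<2(1-1/M)$.*

(ii) *For any $h>0$, if $\rho L>2(1-1/M)$, there is a pseudomonotone $L$-Lipschitz operator on $C=\mathbb R^2$, with a unique zero, for which Algorithm 3 with $\lambda_j\equiv\lambda$ has an unbounded orbit.*

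*Proof.* (i) The proofs of Theorems 1 and 2 use (A2), (B1) and (B2) only through (A2°) and (3.5). It suffices to prove (3.5).

Keep the notation $G_j,R_j$ of Lemma 8. For $0\le j\le k$ put

$$M_j=(1+h)^j,\qquad r_j=2M-1-M_j,\qquad\mu_j=\frac{M-M/M_j}{r_j}.$$

Then $1\ge r_0>\dots>r_k>0$ and $0=\mu_0<\dots<\mu_k=1$. For $j\ge1$, let $\kappa_j=r_j/M_{j-1}\in(0,1)$ and $\delta_j=\|z_{j-1}-z_j\|$. From (3.1) with $m=\mu_{j-1}/\mu_j$ and (A2°),

$$\mu_jG_j-\mu_{j-1}G_{j-1}\le\frac{\mu_j-\mu_{j-1}}2(R_{j-1}^2-R_j^2)-\frac{\mu_j+\mu_{j-1}}2\delta_j^2+h\mu_j\delta_jR_j .$$

Add $\frac{\mu_j}{2\kappa_j}(\kappa_j\delta_j-hR_j)^2$ to the right side. The result depends on $\delta_j$ only through the term $-p_j\delta_j^2$, where $p_j=\frac12((1-\kappa_j)\mu_j+\mu_{j-1})>0$. Since $\delta_j\ge|R_{j-1}-R_j|$, we may replace $\delta_j$ by $R_{j-1}-R_j$. Summation gives $G_k\le\Psi(R_0,\dots,R_k)$, where

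$$\Psi=\sum_{j=1}^k\Big[(R_{j-1}-R_j)\big((1+h)\mu_jR_j-\mu_{j-1}R_{j-1}\big)+\frac{\mu_j}{2\kappa_j}\big(\kappa_j(R_{j-1}-R_j)-hR_j\big)^2\Big].$$

The only mixed terms of this quadratic form are $2p_jR_{j-1}R_j$. At the point $r=(r_0,\dots,r_k)$ the displayed squares vanish, and

$$r_{j-1}-r_j=hM_{j-1},\qquad(1+h)\mu_jr_j-\mu_{j-1}r_{j-1}=hM .$$

Hence $\nabla\Psi(r)=(hM,0,\dots,0)$. A quadratic form is determined by its mixed terms and its gradient at a point with nonzero coordinates. Therefore

$$\Psi=\frac{hM}{4(M-1)}R_0^2-\sum_{j=1}^kp_jr_{j-1}r_j\Big(\frac{R_{j-1}}{r_{j-1}}-\frac{R_j}{r_j}\Big)^2 .$$

Keeping only the term $j=1$ of the sum, we get

$$R_0^2+2\rho f(z_k,u)\ge\Big(1-\frac{\rho LM}{2(M-1)}\Big)R_0^2+\frac{2\rho}\lambda p_1r_0r_1\Big(\frac{R_0}{r_0}-\frac{R_1}{r_1}\Big)^2 .$$

The right side is positive definite in $(R_0,R_1)$, which proves (3.5).

(ii) Choose $\ell\in(0,L)$ so close to $L$ that $B=(1+\lambda\ell)^k$ satisfies $\rho B>2(B-1)/\ell$. For small $\eta>0$, define in $\mathbb C$

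$$H_j=\eta(1+\lambda\ell)^j,\qquad z_0=1,\qquad z_j=(1-i\lambda H_{j-1})z_{j-1},\qquad t=1-i\rho H_kz_k .$$

Put $\phi_j=-\arg z_j$ and $\chi=-\arg t$. As $\eta\to0$,

$$\phi_k=\frac{\eta(B-1)}\ell+O(\eta^2),\qquad\chi=\eta\rho B+O(\eta^2),$$

$$|t|^2=1+\eta^2\rho B\Big(\rho B-\frac{2(B-1)}\ell\Big)+O(\eta^3).$$

For small $\eta$ we thus have $|t|>1$ and $0=\phi_0<\dots<\phi_k<\chi$. By continuity, there are arbitrarily small $\eta$ for which $2\pi/\chi$ is an integer. We use only such values.

Let $H>0$ be the $\chi$-periodic piecewise linear function with nodes $H(\phi_j)=H_j$ and $H(\chi)=H_0$. Its slope on $[\phi_{j-1},\phi_j]$ is $\ell\lambda H_{j-1}/\arctan(\lambda H_{j-1})$, which tends to $\ell$. The modulus of its slope on $[\phi_k,\chi]$ tends to

$$\frac{B-1}{\rho B-(B-1)/\ell}<\ell .$$

Define $Az=iH(-\arg z)z$ for $z\ne0$, and $A0=0$. This map is continuous and is smooth inside each of finitely many sectors. The norm of its derivative is at most $\max H+\max|H'|=\ell+o(1)$, so $A$ is $L$-Lipschitz for small $\eta$.

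Its only zero is $0$. It is pseudomonotone, because $\langle Ax,y-x\rangle$ has the sign of $\langle ix,y\rangle$ and $\langle Ay,x-y\rangle$ has the opposite sign.

Starting from $x_0=1$, the predictor visits $z_1,\dots,z_k$, and $x_1=t$. Periodicity of $H$ gives $A(tz)=tAz$ for all $z$. Hence $x_n=t^n$, which is unbounded. $\square$

*Remark 3.* Let $k=2$ and $\lambda=1/(2L)$. Every $\rho$ with $10/9<\rho L<31/25$ is admissible for all solvable monotone mixed variational inequalities, yet fails for a pseudomonotone problem in the plane. So (A2) cannot simply be replaced by the Lipschitz-type condition of [1].

## 7 Conclusions

Additional predictor steps permit a corrector step longer than the classical bound $1/L$, but never one as long as $2/L$ in the unrelaxed iteration with constant stepsizes. For monotone equations the exact limit with $k$ predictor steps is $2\cos^{k+1}\big(\frac\pi{2k+2}\big)/L$. For constrained EPs satisfying (A1)–(A5), the limit is the same up to a relative error $O(k^{-2}\log k)$.

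This is a gain per iteration. Each iteration solves $k+1$ subproblems, so the estimate of Remark 1, counted per subproblem, does not improve on that of the extragradient method.

Two questions remain open here: whether the factor $(6k)^{-h^2/8}$ can be removed in the presence of constraints, and what the pseudomonotone threshold is when $(1+h)^k>3/2$.
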